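# Gradient Flow for Asymmetric Matrix Factorization at Every Initialization Scale, in Time Polynomial in the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unregularized gradient flow on $\frac12\|UV^\top-M\|_F^2$ from Gaussian factors of arbitrary variance. Here $M$ has rank $r$ and condition number $\kappa$. In the low-rank regime, width $\tilde O(r^2\kappa^2)$ suffices at every scale: the flow passes all saddle points in time $\tilde O(r(\sigma_r+\Delta)/\sigma_r^2)$, where $\Delta$ is the size of the initial imbalance. The linear dependence on $\Delta$ is necessary. When the imbalance is close to a multiple of the identity, width $r$ suffices and convergence is linear. The main idea is that each column of the factors solves an exact linear equation whose spectral parameter is an eigenvalue of the imbalance. A slow trajectory would force the random columns to satisfy a low-degree polynomial relation in that parameter.

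## 1. Introduction

Let $M\in\mathbb R^{m\times n}$ have nonzero singular values $\sigma_1\ge\dots\ge\sigma_r$, and put $\kappa=\sigma_1/\sigma_r$. We run gradient flow on

$$\min_{U\in\mathbb R^{m\times k},\,V\in\mathbb R^{n\times k}}\ \tfrac12\|UV^\top-M\|_F^2,\qquad k\ge r.$$

The entries of $U(0)$ and $V(0)$ are independent centered Gaussians with variances $\alpha^2$ and $\beta^2$.

Almost every trajectory reaches a global minimum [2]. This gives no rate, because a chain of strict saddles can in general cost exponential time [3]. After the rank-one analysis in [4], Ye and Du [18] proved a rate for square invertible $M$ by coupling the flow with a symmetric one. They then treated low rank and discrete steps [19], with variance at most of order $(m+n)^{-2}$. The overparameterized analyses in [6, 10] also start near the origin.

For large initializations, rates are known under other restrictions. The flow has a closed form when the conserved *imbalance* $D=U^\top U-V^\top V$ is exactly a multiple of the identity [5, 11, 7]. Imbalance itself forces convergence for wide factors [8, 20], which for a Gaussian start means width at least of order $\min(m,n)$. Ward and Kolda [14] allow a large start for alternating descent, but build it from $M$.

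We ask whether the plain flow on thin factors is fast from a Gaussian start of any size. After transposing if necessary, assume $d:=\alpha^2m-\beta^2n\ge0$. Fix a failure probability $\delta\in(0,1)$ and define

$$\tau=\alpha^2\sqrt{mk}+\beta^2\sqrt{nk}+(\alpha^2+\beta^2)k,\qquad \Delta=d+\tau,$$

$$T_*=\frac{\sigma_r+\Delta}{\sigma_r^2},\qquad \ell=2+\ln\frac{mnk\kappa}{\delta}+\Big|\ln\frac{\alpha^2}{\sigma_1}\Big|.$$

The mean of $D$ is $dI$, and $\tau$ is the size of its fluctuation. Throughout, $C$ and $c$ denote positive universal constants.

We say that the flow has **escaped by time $T$** if $\|M-U(T)V(T)^\top\|\le\sigma_r/4$ in operator norm. By Lemma 5 below, it then satisfies, for all $t>T$,

$$\|M-UV^\top\|\le\frac{C(\sigma_1+\|D\|)}{\sigma_r\,(t-T)},\qquad\text{and, if }k=r,\qquad \|M-UV^\top\|\le\sigma_r\exp\Big(-\frac{c\,\sigma_r^2(t-T)}{\sigma_r+\|D\|}\Big).\tag{1}$$

The main result has no smallness assumption on $\alpha$ and no assumption on gaps between singular values.

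**Theorem 1 (Every scale).** *Let $\beta=\alpha>0$ and $Cr^2\kappa^2\ell\le k\le m/(r\kappa\ell)^C$. With probability at least $1-\delta$, we have $\|D\|\le C\Delta$ and the flow has escaped by time $Cr\ell\,T_*$.*

Extra width is unnecessary when the fluctuation of the imbalance is small compared with $\sigma_r+d$.

**Theorem 2 (Every width).** *Let $k\ge r$ and $\tau\le(\sigma_r+d)\,(\delta/(r\kappa\ell))^C$. With probability at least $1-\delta$, we have $\|D\|\le C(\sigma_r+\Delta)$ and the flow has escaped by time $C\ell\,T_*$.*

Take $k=r$ and $\beta=\alpha$, and ignore powers of $r\kappa\ell/\delta$. Theorem 2 then covers all scales if $m-n\gtrsim\sqrt m$. For square matrices it covers variances up to $\sigma_r/\sqrt m$. Beyond this variance the flow really does slow down.

**Theorem 3 (Lower bound).** *Let $\beta=\alpha$, and suppose that $m$ and $\Delta/\sigma_1$ are both at least $(k\ell/\delta)^C$. With probability at least $1-\delta$, we have $\|M-UV^\top\|\ge\sigma_1/2$ for all $t\le c\delta\Delta/(k^{3/2}\ell\sigma_1^2)$.*

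Combining our bounds with the wide-factor argument of [20] removes the condition on the dimension.

**Corollary 4.** *For every $M$ and every $\alpha=\beta>0$, there is a width $k\le(r\kappa\ell)^C$ at which the flow has escaped by time $(r\kappa\ell)^CT_*$ with probability at least $1-\delta$. Here $\ell$ may be evaluated at $k=1$.*

To our knowledge, no earlier rate covers all Gaussian scales with polynomial dependence on the rank and a width only polylogarithmic in the dimension.

## 2. Problem Setup

Write $E=M-UV^\top$. The flow is

$$\dot U=EV,\qquad \dot V=E^\top U,$$

and it conserves $D$ [4]. By rescaling the factors and time, we assume $\sigma_1=1$, and we write $\sigma=\sigma_r=1/\kappa$. By rotation invariance, we assume $M=\operatorname{diag}(\Sigma,0)$ with $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$.

### 2.1. Notations

The first $r$ rows of $U,V$ form $U_1,V_1$, and the other rows form $U_2,V_2$. The matrix $X\in\mathbb R^{2r\times k}$ stacks $U_1$ on $V_1$. We set $G_U=U^\top U$, $G_V=V^\top V$ and $G=(G_U+G_V)/2$.

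Let $s=\|E\|$, let $(\xi,\eta)$ be a top singular pair of $E$, and put $\nu=|U^\top\xi|^2+|V^\top\eta|^2$. Differential relations for norms and extreme eigenvalues hold almost everywhere. The letter $P$ denotes a fixed power of $r\kappa\ell$ that may change from line to line.

**Lemma 5.** *Along every trajectory:*

1. *$\dot s=-s\nu$ and $s(t)\le1+1/(2t)$.*
2. *$\|U\|^2,\|V\|^2\le\|D\|+1+s$, and $e^{-t}(\|U_1\|+\|V_1\|)$ is nonincreasing.*
3. *If the flow has escaped by time $T$, then (1) holds.*

Part 3 is in the spirit of the deficiency-margin argument of [1]. The real task is to bound the escape time.

## 3. Main Difficulty and Technique Overview

Ye and Du follow $(U+V)/2$ and show that its least singular value grows while $(U-V)/2$ stays small. Section 4 extends this idea to $D\approx dI$, for any $d$.

A large Gaussian start on a square matrix behaves differently. The imbalance is large and indefinite, and it remains so forever. Its eigenvalues are spread out, so different columns learn at different speeds. There is no nearby symmetric trajectory to couple with, and we make no attempt to track the trajectory.

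Instead we fix the trajectory and look at the columns in an eigenbasis of $D$. The column with eigenvalue $\lambda$ solves a linear system $L(\lambda)$, and all columns share the same family of systems. The proof has three steps.

- If the flow has not escaped, then $L(\lambda)$ has an exponentially growing solution. We show this with a monotone indefinite quadratic form, a standard device for cone fields [17].
- The true columns stay bounded. Each initial column is therefore almost orthogonal to an adjoint vector $p(\lambda)$. This vector is analytic in $\lambda$, and essentially only $2r$ of its coordinates matter.
- With high probability, no low-degree polynomial with values in $\mathbb R^{2r}$ is almost orthogonal to most of the Gaussian columns.

The last statement holds for all such polynomials at once. The dependence of $p$ on the initialization is therefore harmless.

## 4. Warm up: nearly isotropic imbalance

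Define $\gamma_i>0$ by $\gamma_i(\gamma_i+d)=\sigma_i^2$, and put $\mu_i=2\gamma_i+d$. For the rows $u_i,v_i$ of $U_1,V_1$, set

$$A_i=(\sigma_iu_i+\gamma_iv_i)/\mu_i,\qquad B_i=v_i-A_i.$$

When $d=0$, these are the variables of [18], up to sign. With $D_0=D-dI$, direct differentiation gives

$$\dot A_i=\gamma_iA_i-A_iG_V-\frac{\gamma_i}{\mu_i}v_iD_0,\qquad \dot B_i=-(\gamma_i+d)B_i-B_iG_V-\frac{\gamma_i+d}{\mu_i}v_iD_0.\tag{2}$$

The rows grow at different rates, so the $D_0$ terms can be far larger than the least singular value of $A$. We measure the error in row $i$ against the distance $h_i$ from $A_i$ to the span of the other rows. The ratios $|A_i|/h_i$ turn out to be almost nonincreasing, which leads to the following result.

**Proposition 6.** *Let $\chi=r^{3/2}\sqrt\ell/\delta$, or $\chi=1$ if $k\ge C(r+\ell)$. If $\tau\le(\sigma+d)/(\chi(r\kappa\ell)^C)$, then the conclusion of Theorem 2 holds.*

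Theorem 2 is the first case of this proposition.

## 5. General case

We now prove Theorem 1. The lemmas are proved in Appendix C.

### 5.1. Initialization

Put $a=\alpha^2m$ and $\varepsilon=\sqrt{k/m}$, so that $\varepsilon a\le\tau\le4\varepsilon a$. By taking the exponent in Theorem 1 large, we make each product $P\varepsilon$ below as small as we wish.

If Proposition 6 applies with $\chi=1$, we are done; the bound $\|D\|\le C\Delta$ follows from Gaussian concentration because $k\ge\ell$. Otherwise $\sigma+d\le P\tau$, and hence

$$1/P\le\Delta\le P\varepsilon a,\qquad a\ge1/(P\varepsilon),\qquad n\ge m/2.\tag{3}$$

Let $g_0=\alpha^2(m+n)/2$. Let $o_1,\dots,o_k$ be orthonormal eigenvectors of $D$, with eigenvalues $\lambda_j$.

**Lemma 7.** *On an enlarged probability space there are independent vectors $Y_j\sim\mathcal N(0,I_{2r})$, independent of $D$, such that with probability at least $1-\delta/2$:*

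1. *$\|G(0)-g_0I\|\le C\varepsilon a$, $\|D\|\le C\Delta$ and $\|X(0)\|\le C\varepsilon\sqrt a$.*
2. *With $\mathcal J=[c\Delta,C\Delta]$, the set $\mathcal I=\{j:\lambda_j\in\mathcal J\}$ has at least $ck$ elements.*
3. *$\sum_j|X(0)o_j/\alpha-Y_j|^2\le C\varepsilon^2rk$.*

We work on this event from now on.

### 5.2. Step 1: a growing solution

Let $g=g(\lambda,t)$ solve $\dot g=\lambda^2/2-2g^2$ with $g(\lambda,0)=g_0$, and put $g_\pm=g\pm\lambda/2$. Explicitly,

$$g_-=\lambda\Big/\Big(\frac{g_0+\lambda/2}{g_0-\lambda/2}\,e^{2\lambda t}-1\Big).\tag{4}$$

The flow satisfies

$$\dot G=U_1^\top\Sigma V_1+V_1^\top\Sigma U_1-2G^2+D^2/2.\tag{5}$$

Consequently $(x,y,z)=(U_1o_j,\ V_1o_j,\ (G-g(\lambda_j,t)I)o_j)$ solves the following system at $\lambda=\lambda_j$:

$$L(\lambda):\qquad\begin{aligned}\dot x&=\Sigma y-g_-x-U_1z,\\ \dot y&=\Sigma x-g_+y-V_1z,\\ \dot z&=U_1^\top\Sigma y+V_1^\top\Sigma x-2(G+gI)z.\end{aligned}$$

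We regard $U(t),V(t)$ as given coefficients, so the system is linear. Let $T=C_1r\ell T_*$. Let $\Psi(\lambda)$ map $(x(0),y(0))$ to $x(T)$ for solutions with $z(0)=0$.

**Lemma 8.** *If the flow has not escaped by time $T$, then $\|\Psi(\lambda)\|\ge e^{(cC_1-C)\ell}$ for every $\lambda\in\mathcal J$. The constants $c,C$ do not depend on $C_1$.*

### 5.3. Step 2: the adjoint vector

For a unit vector $b\in\mathbb R^r$, define $p(\lambda)=(p_w(\lambda),p_z(\lambda))\in\mathbb R^{2r}\times\mathbb R^k$ by requiring that

$$b\cdot x(T)=p_w\cdot(x(0),y(0))+p_z\cdot z(0)\tag{6}$$

for all solutions of $L(\lambda)$. Thus $p_w=\Psi^\top b$.

**Lemma 9.** *For $\lambda\in\mathcal J$, we have $|p_z(\lambda)|\le P\varepsilon a^{-1/2}|p_w(\lambda)|$.*

**Lemma 10.** *There is a real vector polynomial $\pi=(\pi_w,\pi_z)$ of degree at most $N=\lceil CC_1r\kappa^2\ell\rceil$ with $|p-\pi|\le1$ on $\mathcal J$.*

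### 5.4. Step 3: counting columns

**Lemma 11.** *Condition on $D$, and suppose $|\mathcal I|\ge C(rN+\ell)$. With probability at least $1-\delta/2$, every polynomial $\pi_w:\mathbb R\to\mathbb R^{2r}$ of degree at most $N$ satisfies*

$$|\pi_w(\lambda_j)\cdot Y_j|\ge|\pi_w(\lambda_j)|/10\tag{7}$$

*for at least three quarters of the indices $j\in\mathcal I$.*

**Proof of Theorem 1.** The width assumption lets us apply Lemma 11. Suppose that its event holds and that the flow has not escaped by time $T$.

With positive probability, a uniformly random unit vector $b$ satisfies $|\Psi(\lambda_j)^\top b|\ge\|\Psi(\lambda_j)\|/(Ck\sqrt r)$ for all $j\in\mathcal I$. Fix such a $b$. By Lemma 8,

$$|p_w(\lambda_j)|\ge e^{(cC_1-C)\ell}\qquad(j\in\mathcal I).\tag{8}$$

Take $\pi$ from Lemma 10. Let $\Pi$ project onto the span of the $N+1$ coefficients of $\pi_z$, and put $z_j=(G(0)-g_0I)o_j$. Then $\sum_j|\Pi z_j|^2\le CN\varepsilon^2a^2$. By Markov's inequality and Lemma 7, each of the bounds

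$$|\Pi z_j|\le C\alpha\sqrt{aN},\qquad |X(0)o_j/\alpha-Y_j|\le C\varepsilon\sqrt r$$

fails for at most a quarter of $\mathcal I$. Some $j$ therefore satisfies both bounds and (7). At $\lambda_j$, Lemmas 9 and 10 give

$$|p_w\cdot X(0)o_j|\ge\alpha|p_w|\big(\tfrac1{10}-C\varepsilon\sqrt r\big)-e^{C\ell},\qquad |p_z\cdot z_j|\le P\varepsilon\alpha|p_w|+e^{C\ell}.$$

Applying (6) to the true column $j$, we obtain

$$\|U(T)\|\ge|b\cdot U_1(T)o_j|\ge\alpha|p_w(\lambda_j)|/20-e^{C\ell}.$$

Lemma 5 bounds the left side by $e^{C\ell}$. The constants in these exponents do not depend on $C_1$, so a large $C_1$ contradicts (8). ∎

## 6. Conclusion

Small initialization is not needed for a polynomial convergence rate. For a square low-rank target with $\sigma_1=1$, at the smallest width allowed by Theorem 1, the escape time is $1+\alpha^2\sqrt m$ up to powers of $r\kappa\ell/\delta$.

The results have three limitations. For nearly square matrices at large scale, we do not cover widths between $r$ and $Cr^2\kappa^2\ell$. For $k>r$, we prove only the $1/t$ tail in (1). Finally, we treat gradient flow and not discrete gradient descent.

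## Appendix A. Proofs for Section 2

**Proof of Lemma 5.** *Part 1.* The identity $\dot E=-UU^\top E-EVV^\top$ gives $\dot s=\xi^\top\dot E\eta=-s\nu$. Also,

$$|\xi^\top M\eta-s|=|U^\top\xi\cdot V^\top\eta|\le\nu/2.\tag{9}$$

Thus $\nu\ge2(s-1)$, and $\dot s\le-2(s-1)^2$ whenever $s>1$. This gives the bound on $s$.

*Part 2.* We have $\|U\|^4=\|U(G_V+D)U^\top\|\le(1+s)^2+\|D\|\|U\|^2$, and likewise for $V$. From $\dot U_1=\Sigma V_1-U_1G_V$ we get $\|U_1\|'\le\|V_1\|$. Symmetrically, $\|V_1\|'\le\|U_1\|$.

*Part 3.* For $t\ge T$ we have $s\le\sigma/4$. Use $M\eta=s\xi+UV^\top\eta$, $M^\top\xi=s\eta+VU^\top\xi$ and (9) to get

$$4s^2+2(\|D\|+2)\nu\ \ge\ |M\eta|^2+|M^\top\xi|^2\ \ge\ 2\sigma\,\xi^\top M\eta\ \ge\ \sigma(2s-\nu).$$

Hence $\nu\ge\sigma s/(2\|D\|+5)$. Integrating $\dot s=-s\nu$ gives the first bound in (1).

Now let $k=r$. The least eigenvalue of $G_U^{1/2}G_VG_U^{1/2}$ is $\sigma_r(UV^\top)^2\ge\sigma^2/2$. Testing on a bottom eigenvector of $G_U$, with eigenvalue $\lambda$, gives $\lambda(\lambda+\|D\|)\ge\sigma^2/2$. So $G_U\succeq c\sigma^2(\sigma+\|D\|)^{-1}I$, and the same holds for $G_V$.

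In orthonormal bases adapted to the column spaces of $U$ and $V$, the matrices $E$ and $M$ differ only in the leading $r\times r$ block. Moreover, $\sigma_{\min}(M_{11})\ge\sigma/2$. Since $M$ has rank $r$, the block $E_{22}=E_{21}M_{11}^{-1}E_{12}$ has norm at most $s/2$.

The components $\xi_\parallel,\eta_\parallel$ in the two column spaces therefore satisfy $s\le s|\xi_\parallel|+s|\eta_\parallel|+s/2$. It follows that $\nu\ge c\sigma^2/(\sigma+\|D\|)$. ∎

## Appendix B. Proofs for Section 4

We use the following standard bound [13]. If $Z$ is a standard Gaussian $q\times k$ matrix, then with probability at least $1-e^{-10\ell}$,

$$\|Z^\top Z-qI\|\le C\big(\sqrt{q(k+\ell)}+k+\ell\big).\tag{10}$$

We now prove Proposition 6. Put $\gamma=\gamma_r$, $\rho=(\sigma+d)/2$ and $T=C_2\ell/\gamma$, with $C_2$ large. Then

$$\gamma\asymp1/T_*,\qquad \gamma\le\sigma,\qquad \gamma_1\le\min(1,\kappa^2\gamma),\qquad \rho\le\gamma_i+d\le\mu_i.$$

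Let $\omega_+$ and $\omega_-$ be the largest and smallest eigenvalues of $V_2^\top V_2$.

### B.1. The initial point

Define $\theta$ by $\theta\rho=C\ell\tau$. By hypothesis, $\theta\chi P$ is as small as we wish. By (10), the quantities $\|D_0\|$, $|u_i|^2+|v_i|^2$ and $\omega_+-\omega_-$ are initially at most $\theta\rho$, and $\|U\|+\|V\|\le e^{C\ell}$. Cauchy–Schwarz then gives $|A_i(0)|^2\le\theta\gamma_i$ and $|B_i(0)|^2\le\theta\rho$.

The rows $A_i(0)$ are independent isotropic Gaussians. After normalization, $h_i(0)^2$ is chi-squared with $q=k-r+1\ge k/r$ degrees of freedom. For $x<1$, such a variable is below $xq$ with probability at most $(ex)^{q/2}$. The standard deviation of the entries of $B_i(0)$ is at most $(\gamma_i+d)/\gamma_i\le2\rho/\gamma$ times that of $A_i(0)$.

So, with total probability at least $1-\delta$, we also have at time zero

$$|A_i|\le C\chi h_i,\qquad |B_i|\le C\chi(\rho/\gamma)h_i,\qquad h_i\ge e^{-C\ell}.\tag{11}$$

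### B.2. Sizes of the rows

While $|A_i|\le1.2\sqrt{\gamma_i}$, equation (2) gives $|B_i|'\le-\rho|B_i|+\theta\rho(|A_i|+|B_i|)$. Therefore

$$|B_i|\le\sqrt{\theta\rho}\,e^{-\rho t/2}+3\theta\sqrt{\gamma_i}.\tag{12}$$

For the unit vector $\hat A_i$ in the direction of $A_i$, we have

$$|V\hat A_i|^2\ge|A_i|^2-2|A_i||B_i|+\omega_-.\tag{13}$$

Thus $x=|A_i|/\sqrt{\gamma_i}$ obeys $\dot x\le\gamma_ix(1+\theta-x^2)+3\sqrt{\gamma_i}|B_i|$. For $x\in[1.1,1.2]$, the right side is at most $3\sqrt{\gamma_i\theta\rho}\,e^{-\rho t/2}$. Its integral is at most $C\sqrt{\theta\kappa}<0.1$. Hence $|A_i|\le1.2\sqrt{\gamma_i}$ and (12) hold for all time.

### B.3. The remaining rows of $V$

We have $\dot V_2=-V_2(V_2^\top V_2+V_1^\top V_1+dI+D_0)$ and $\theta\rho\le d/2+2\theta\gamma$. Therefore $\dot\omega_+\le-2\omega_+^2-d\omega_++4\theta\gamma\omega_+$. Solving for $1/\omega_+$ gives

$$\omega_+(t)\le\min\{2\omega_+(0),\ e^{-dt/2}/t\}\qquad(t\le T).\tag{14}$$

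Let $t_0=1/(r(1+d))$. We claim that $\int_0^{t_0}(\omega_+-\omega_-)\le C$. If $\omega_+(0)\le2\theta\rho$, this follows from (14). Otherwise $\omega_+(0)\le2\omega_-(0)$, and the claim follows by integrating

$$\big(\ln(\omega_+/\omega_-)\big)'\le-2(\omega_+-\omega_-)+2\|V_1\|^2+4\theta\rho,$$

because $\|V_1\|^2\le Cr(1+d)$.

By (14), $\int_{t_0}^T\omega_+\le\ln(\min(T,1/d)/t_0)+C\le\ln P$. Together with (12), this shows that

$$\psi:=4\max_i|A_i||B_i|+\|B\|^2+\omega_+-\omega_-\qquad\text{satisfies}\qquad\int_0^T\psi\le\ln P.$$

### B.4. Angles between the rows

The columns of the pseudoinverse $A^+$ are $w_i/h_i$, where $|w_i|=1$ and $Aw_i=h_ie_i$. Differentiating $h_i^{-2}=((AA^\top)^{-1})_{ii}$ gives

$$(\ln h_i)'=w_i^\top A^+\dot Aw_i\ge\gamma_i-|Vw_i|^2-\varphi,\qquad\varphi:=\theta\gamma_1\sum_j\frac{|A_j|+|B_j|}{h_j}.$$

Here $|Vw_i|^2\le h_i^2+2h_i|B_i|+\|B\|^2+\omega_+$ and $h_i^2\le|A_i|^2\le1.44\gamma_i$. By (2) and (13), the ratios $x_i=|A_i|/h_i$ and $y_i=|B_i|/h_i$ satisfy

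$$\dot x_i\le(\psi+2\varphi)x_i,\qquad \dot y_i\le(-\rho/2+\psi+\varphi)y_i+\theta\rho x_i.$$

While $t\le T$ and $\int_0^t\varphi\le1$, these inequalities and (11) give

$$x_i+y_i\le P\chi\big(1+(\rho/\gamma)e^{-\rho t/2}\big).$$

This implies $\int_0^t\varphi\le\theta\gamma_1rP\chi(T+2/\gamma)<1/2$. By continuity, $\int_0^T\varphi\le1$, and $A$ keeps full row rank on $[0,T]$.

### B.5. Growth and escape

Let $\varsigma=\sigma_r(A)$. The same computation gives

$$(\ln\varsigma)'\ge\gamma-2\varsigma^2-\big(2\|B\|^2+\omega_++\varphi\big).$$

The bracket has integral at most $C\ell+\ln C_2$ on $[0,T]$, and at most $4$ on $[T/4,T]$. Also $\varsigma(0)\ge e^{-C\ell}$.

For large $C_2$, it follows that $\varsigma^2\ge\gamma/4$ at some time in $[T/4,T/2]$. Hence $\varsigma^2\ge c\gamma$ on $[T/2,T]$. On that interval, (12) and (14) give $\sigma_r(V_1)^2\ge c\gamma$ and $\omega_+\le\sigma/64$.

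Suppose $s(T)>\sigma/4$, and consider a time in $[T/2,T]$ at which $\nu\le\gamma$. Split $\eta=(\eta_1,\eta_2)$ after coordinate $r$. The equation $s\eta_2=-V_2U^\top\xi$ gives $|\eta_2|\le1/2$ and

$$|V_1^\top\eta_1|\le\sqrt\nu+\omega_+\sqrt\nu/s\le2\sqrt\nu.$$

So $\nu\ge c\gamma$ throughout $[T/2,T]$. Lemma 5 now gives $s(T)\le e^{C\ell-cC_2\ell}<\sigma/4$, a contradiction. ∎

## Appendix C. Proofs for Section 5

### C.1. Proof of Lemma 7

Part 1 follows from (10), which also gives $\|D_0\|\le C\tau$.

For part 2, split the columns of $U(0)$ and $V(0)$ into two halves and condition on the first half. The corresponding off-diagonal block of $D_0$ has independent centered Gaussian columns. By (10), their covariance is at least $\alpha^2aI/2$. With high probability, therefore, $\|D_0\|_F^2\ge ck\tau^2$. Bernstein's inequality gives $|\operatorname{tr}D_0|\le C\tau\sqrt\ell$.

Since $k\ge C\ell$, the positive eigenvalues of $D_0$ sum to at least

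$$\tfrac12\big(\|D_0\|_F^2/\|D_0\|-|\operatorname{tr}D_0|\big)\ge ck\tau.$$

Each is at most $C\tau$, so at least $ck$ of them exceed $c\tau$. Adding $d\ge0$ proves part 2.

For part 3, let $O=(o_1,\dots,o_k)$ be a measurable function of $D$. Conditional on both Gram matrices,

$$U(0)O=H\,(O^\top G_U(0)O)^{1/2},$$

where $H$ is a Haar-distributed orthonormal frame. Realize $H$ as $Z(Z^\top Z)^{-1/2}$, with $Z$ standard Gaussian and independent of the Gram matrices. By (10), $U(0)O=\alpha Z(I+R)$ with $\|R\|\le C\varepsilon$.

Do the same independently for $V$, using $n\ge m/2$. Stack the first $r$ rows of the two Gaussian matrices, and let $Y_j$ be the columns of the result. This matrix has squared Frobenius norm at most $Crk$ with high probability, which gives part 3. ∎

### C.2. Proof of Lemma 8

Pad $x$ with zeros. Extend $y$ to $\mathbb R^n$ through $\dot y=M^\top x-g_+y-Vz$, with the new coordinates starting at zero. They do not affect the original ones. Put

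$$u=My-Uz,\qquad v=M^\top x-Vz,\qquad\zeta=z-V^\top y.$$

Using $\dot V=E^\top U$, we find

$$\dot\zeta=-(G_U+g_+I)\zeta-g_-z.\tag{15}$$

**A monotone form.** Define the scalar functions

$$w=\tfrac1{16}e^{\lambda t-\int_0^\infty g_-},\qquad\varphi=\frac{\lambda w}{1+w},\qquad\psi=\tfrac18e^{\lambda t-\int_0^tg_-},\qquad\omega=2g-\varphi=2g_-+\frac\lambda{1+w}.$$

Since $\dot g_+=-2g_+g_-$, we have $\int_0^\infty g_-=\frac12\ln(g_+(0)/\lambda)\le C\ell$. Therefore $\int_0^\infty\omega\le C\ell$ and $e^{-C\ell}\le\varphi\le\lambda$. Consider the quadratic form

$$q=x^\top My-\tfrac12|z|^2-\tfrac\varphi2|y|^2-\tfrac\psi2|\zeta|^2.$$

We have the two identities

$$\big(x^\top My-\tfrac12|z|^2\big)'=|u|^2+|v|^2-2g\,(x^\top My-|z|^2),\qquad y\cdot v=x^\top My-|z|^2+z\cdot\zeta.$$

Combine them with (15), $\dot\varphi=\varphi(\lambda-\varphi)$ and $\dot\psi=\psi(\lambda-g_-)$. The result is

$$\dot q+\omega q=|u|^2+|v-\varphi y|^2+\psi|U\zeta|^2+\Big[\tfrac\omega2|z|^2+(\varphi+\psi g_-)\,z\cdot\zeta+\tfrac\psi2(\varphi+g_-)|\zeta|^2\Big].$$

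We check that the bracket is nonnegative. Since $(\varphi+\psi g_-)^2\le(\varphi+g_-)(\varphi+\psi^2g_-)$, it suffices that $\varphi+\psi^2g_-\le\omega\psi$. Because $w\le\psi/2$, this follows from

$$\psi g_-\le2g_-+\frac{\lambda}{2(1+w)}.$$

That inequality is clear if $\psi\le2$. Otherwise $e^{\lambda t}\ge16$, both $\psi$ and $1+w$ are at most $e^{\lambda t}/8$, and $g_-\le\lambda/(e^{2\lambda t}-1)$. So it holds in this case too, and

$$\dot q+\omega q\ge|u|^2+|v-\varphi y|^2.\tag{16}$$

**A positive subspace.** Let $S$ be the $r$-dimensional space of solutions with $y(0)=\vartheta M^\top x(0)$ and $z(0)=0$, where $\vartheta=1/(1+\lambda+\|V(0)\|^2)$. Let $Q(t)$ be the matrix of $q(t)$ on $S$ in the coordinates $x(0)$.

Then $Q(0)\succeq\frac12\vartheta\sigma^2I\succeq e^{-C\ell}I$. By (16), $Q$ stays positive definite, and

$$(\ln\det Q)'+r\omega\ \ge\ \max_{S\setminus\{0\}}\frac{|u|^2+|v-\varphi y|^2}{q}.\tag{17}$$

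**Growth while the residual is large.** Put $\gamma=\sigma^2/(\sigma+\lambda)\asymp1/T_*$. Consider a time at which $s\ge\sigma/4$ and $\nu\le c_1\gamma$, with $c_1$ small. We show that the right side of (17) is at least $\gamma/128$.

Since $q>0$ on $S\setminus\{0\}$, the map from $S$ to the first $r$ coordinates of $y(t)$ is bijective. Choose the solution with $My=M\eta$. It is nonzero by (9). With $R=|v-\varphi y|$,

$$x^\top My=\eta\cdot v+V^\top\eta\cdot z\le R+\varphi|y|+\sqrt\nu\,|z|.$$

Consequently $q+|z|^2/4\le R+\lambda+\sigma$. There are two cases.

- If $R\ge\lambda+\sigma$, then $R^2/q\ge R/2\ge\gamma/2$.
- Otherwise $q\le2(\lambda+\sigma)$ and $|z|^2\le8(\lambda+\sigma)$. By (9), $\xi\cdot u\ge s-\nu/2-\sqrt\nu|z|\ge\sigma/8$. Hence $|u|^2/q\ge\gamma/128$.

If the flow has not escaped, then $\int_0^T\nu=\ln(s(0)/s(T))\le C\ell$. Thus $\nu\le c_1\gamma$ outside a set of times of measure at most $C\ell/\gamma$. Integrating (17) gives $\ln\det Q(T)\ge c\gamma T-Cr\ell$, so $\|Q(T)\|\ge e^{(cC_1-C)\ell}$.

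Finally, $q\le|x||y|-\varphi|y|^2/2\le|x|^2/(2\varphi)$. This transfers the lower bound to $\Psi$. ∎

### C.3. Proof of Lemma 9

In this proof, $(p_x,p_y,p_z)(t)$ denotes the solution of the adjoint system

$$\begin{aligned}\dot p_x&=g_-p_x-\Sigma(p_y+V_1p_z),\\ \dot p_y&=g_+p_y-\Sigma(p_x+U_1p_z),\\ \dot p_z&=X^\top p_w+2(G+gI)p_z,\end{aligned}$$

where $p_w=(p_x,p_y)$ and the value at time $T$ is $(b,0,0)$. Its value at time zero is the vector in (6).

Let $H=p_x^\top\Sigma^{-1}p_y-\frac12|p_z|^2$ and $\Gamma(t)=\int_0^tg$. Differentiation gives

$$\dot H=2gH-|p_y+V_1p_z|^2-|p_x+U_1p_z|^2-p_z^\top(2G-X^\top X+gI)p_z.$$

The last matrix is positive semidefinite, and $H(T)=0$. Hence

$$\int_0^Te^{-2\Gamma}\big(|p_y+V_1p_z|^2+|p_x+U_1p_z|^2\big)\le H(0)\le\tfrac\kappa2|p_w(0)|^2.$$

Integrate the equation for $e^{-\Gamma}p_x$ forward from $0$, and the equation for $e^{-\Gamma}p_y$ backward from $T$. Each is damped at rate $\lambda/2$ in the direction of integration. Cauchy–Schwarz and (3) give

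$$|p_w(t)|\le\big(1+2\sqrt{\kappa/\lambda}\big)e^{\Gamma(t)}|p_w(0)|\le Pe^{\Gamma(t)}|p_w(0)|.$$

Let $\underline g=\lambda_{\min}(G)$. Integrating the equation for $p_z$ backward gives

$$|p_z(0)|\le P|p_w(0)|\int_0^T\|X(t)\|\,e^{-\Gamma(t)-2\int_0^t\underline g}\,dt.\tag{18}$$

We have $g\ge\max\{\lambda/2,\ g_0/(1+2g_0t)\}$. By (5), $\dot G\succeq-2G-2G^2$, so $1/\underline g(t)\le e^{2t}(2/g_0+2t)$. It follows that $2\int_0^t\underline g\ge\ln(1+g_0t)-2$ for $t\le1$.

By Lemma 5, the integrand in (18) is therefore at most

$$C\varepsilon\sqrt a\,(1+at)^{-3/2}\quad\text{for }t\le1,\qquad C\sqrt{1+\Delta}\;a^{-3/2}e^{-\lambda(t-1)/2}\quad\text{for }t\ge1.$$

The integral is at most $Ca^{-1/2}\big(\varepsilon+\sqrt{1+\Delta}/(\Delta a)\big)$. By (3), this is at most $P\varepsilon a^{-1/2}$. ∎

### C.4. Proof of Lemma 10

The interval $\mathcal J$ has a Bernstein ellipse, with a universal parameter $\varrho>1$, inside which $\operatorname{Re}\lambda\ge c\Delta$ and $|\lambda|\le C\Delta\le g_0$. By (4), $g_-$ is analytic there and

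$$|g_-|\le h(t):=\frac{C\Delta}{(1+c\Delta/g_0)e^{c\Delta t}-1},\qquad\int_0^\infty h\le C\ell.$$

Hence $p$ is analytic there too. In the variables of Appendix C.2, the system reads

$$\begin{aligned}\dot x&=(Ey-U\zeta)_{1:r}-g_-x,\\ \dot y&=M^\top x-(\lambda+g_-)y-VV^\top y-V\zeta,\\ \dot\zeta&=-G_U\zeta-(\lambda+2g_-)\zeta-g_-V^\top y.\end{aligned}$$

Define a weight $w$ by $1/w=h+1/(1+\Delta)$, and let $\mathcal E=|x|^2+|y|^2+w|\zeta|^2$. Since $wh\le1$,

$$|x||U\zeta|-w|U\zeta|^2\le\frac{\mathcal E}w,\qquad(1+wh)|V^\top y||\zeta|-|V^\top y|^2\le\frac{\mathcal E}w,$$

and

$$2|x||y|-\operatorname{Re}\lambda\,|y|^2\le\frac{C\mathcal E}{1+\Delta}.$$

Differentiating $\mathcal E$ and applying these bounds gives

$$\dot{\mathcal E}\le C\Big(h+\frac1{1+\Delta}+(s-1)_++\frac{\dot w}w\Big)\mathcal E.$$

By Lemma 5, $(s-1)_+\le\min\{s(0),1/(2t)\}$. Also $\int_0^T\dot w/w\le C\ell$ and $T/(1+\Delta)\le C_1r\kappa^2\ell$. Thus $|p|\le\exp(CC_1r\kappa^2\ell)$ inside the ellipse.

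If a function is analytic and bounded by $K$ in this ellipse, its Chebyshev truncation of degree $N$ has error at most $2K\varrho^{-N}/(\varrho-1)$ on $\mathcal J$ [12, Theorem 8.2]. Apply this to the inner product of $p$ with each real unit vector. ∎

### C.5. Proof of Lemma 11

Let $K=|\mathcal I|$ and $q=2r(N+1)$. For a fixed polynomial, (7) fails at each index with probability at most $0.08$, independently.

For fixed $Y_j$, failure is decided by the sign of a quadratic polynomial in the $q$ coefficients of $\pi_w$. Any $K\ge q$ quadratic polynomials in $q$ real variables have at most $(CK/q)^q$ sign patterns [15, 9].

Symmetrization and the maximal inequality for Rademacher sums now bound the expected largest fraction of failures by

$$0.08+C\sqrt{(q/K)\ln(CK/q)}.$$

Changing one $Y_j$ changes this largest fraction by at most $1/K$. By the bounded differences inequality, it exceeds its mean by more than $C\sqrt{\ell/K}$ with probability at most $\delta/2$. For $K\ge C(q+\ell)$, the total is below $1/4$. ∎

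## Appendix D. Proofs of Theorem 3 and Corollary 4

**Proof of Theorem 3.** Let $\lambda_0=\min_j|\lambda_j|$. Condition on $V(0)$, on all columns of $U(0)$ except the $j$th, and on the projection of that column onto the span of the others. Only $D_{jj}$ remains random. It is a shifted $\alpha^2\chi^2_{m-k+1}$ variable, with density at most $C/(\alpha^2\sqrt m)$.

We use the spectral averaging inequality behind Wegner's estimate [16]. For symmetric $H$, a unit vector $e$ and $x>0$, it states that

$$\int_{\mathbb R}e^\top\mathbf 1_{[-x,x]}(H+t\,ee^\top)\,e\;dt\le2x.$$

Summing over $j$ gives $\Pr(\lambda_0\le x)\le Ckx/(\alpha^2\sqrt m)$. By (10), we also have $\lambda_0\ge d-C\ell\tau$. So, with probability at least $1-\delta$, the bounds from (10) hold and

$$\lambda_0\ge c\delta\Delta/(k^{3/2}\ell)\ge C\max\{\ell,\ \alpha^2k^2\ell\}.$$

For $\lambda_j>0$, put $x=U_1o_j$ and $v=Vo_j$. Then

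$$\dot x=(Ev)_{1:r},\qquad\dot v=M^\top x-(\lambda_jI+VV^\top)v,$$

so $|x|'\le s|v|$ and $|v|'\le|x|-\lambda_0|v|$.

By Lemma 5, $|x|\le R:=C\alpha\sqrt{k\ell}$ on $[0,1]$. Since $\lambda_0\ge C\ell$, this gives $|v(1)|\le2R/\lambda_0$. For $t\ge1$ we have $s\le2$, so $F=|x|+2|v|/\lambda_0$ satisfies $\dot F\le2F/\lambda_0$. Hence $|x|\le6R$ and $|v|\le6R/\lambda_0$ on $[1,\lambda_0/2]$.

Negative eigenvalues are handled by exchanging $U$ and $V$. At $t=\lambda_0/2$ we obtain

$$\|U_1V_1^\top\|\le\sum_j|U_1o_j||V_1o_j|\le36kR^2/\lambda_0\le\tfrac12.$$

Thus $s\ge1/2$ at that time. By monotonicity, the same holds at all earlier times. ∎

**Proof of Corollary 4.** For widths up to $P$, the value of $\ell$ changes only by a constant factor. If $m$ is large enough for Theorem 1 to apply at its smallest width, use that width.

Otherwise $m\le P$. Take $k=\lceil C(m+\ell)\rceil$, so that $\tau\asymp\alpha^2k$. If Proposition 6 applies with $\chi=1$, we are done. We may therefore assume $\alpha^2k\ge\sigma/P$, and we follow [20].

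Let $W$ stack $U$ on $V$, and put $J=\operatorname{diag}(I_m,-I_n)$. By (10), with probability at least $1-\delta$,

$$W(0)W(0)^\top\succeq\tfrac12\alpha^2kI\succeq\tfrac12\alpha^2kJ.$$

The flow has the form $W(t)=\Phi(t)W(0)$ with $\Phi J\Phi^\top=J$. The inequality $WW^\top\succeq\frac12\alpha^2kJ$ therefore persists. Its leading block gives $\nu\ge\alpha^2k/2\ge\sigma/P$. By Lemma 5, the flow has escaped by time $P/\sigma\le PT_*$. ∎
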